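# The Connectivity Cost of Associative Networks Whose Stable States Approach Shannon Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable states of an associative network form an error-correcting code, so Shannon's capacity limits how many of them can be told apart from a noisy cue. This report determines how much interconnect is needed to approach that limit. Units are binary and compute arbitrary Boolean functions, hidden units are allowed, and every stable state counts as a memory. The bits of the cue are flipped independently with a fixed probability.

For a network divided among processors joined by buses of given widths, the least possible information loss is given by the ground state energy of a random field Ising model on the processor graph, to within a constant per processor. This formula is then applied to grids with a bounded number of units per site. In the plane, to come within $\Delta$ of capacity with bit error $\Delta$, the area per visible unit times the area of a receptive field must be at least of order $(\log 1/\Delta)^{3/2}$, and this order suffices. In three or more dimensions, with a visible unit at every site, receptive fields of volume of order $\log 1/\Delta$ are necessary and sufficient. The grid networks that attain these bounds recall by their own dynamics, though not quickly.

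## 1. INTRODUCTION

An associative network stores patterns as stable states and recovers them from corrupted cues [Hop82]. When the patterns may be chosen by the designer, a sparsely connected network can hold exponentially many of them [ChF19]. Their number is then limited by the noise in the cue, and by the connections that can be built.

Hammerstrom [Ham88] studied these two limits together. He treated a node as the decoder of a noisy channel, with its receptive field as the code block, and compared the resulting error bounds with the silicon area taken by the connections. He argued that planar silicon is poorly matched to networks that nature builds in three dimensions. He also asked how a network should be divided among physical processors with limited communication. His performance analysis covered a single node and random patterns. Collections of nodes and structured patterns were left for later work.

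This report takes up the collective problem, optimizing over all node functions and hence over all pattern sets that they can stabilize. The difficulty is that noise is not spread evenly. Some regions of the cue receive more errors than average and others fewer. A network near capacity has almost no spare redundancy, so the quiet regions must help the noisy ones, and that help must pass through the connections between them.

### 1.1. The Cost of Locality

The first result, Theorem 4, holds for any processor graph. Let processor $v$ hold $k_v$ bits of the pattern, and let a bus of $m_{uv}$ bits join processors $u$ and $v$. Define the information loss as the unused channel capacity plus the uncertainty that remains about the memory once the cue is known. Its least possible value is

$$\mathbb E\max_{\sigma_v=\pm1}\Big[\sum_v \sqrt{Vk_v}\,g_v\sigma_v-\sum_{uv:\ \sigma_u\ne\sigma_v}m_{uv}\Big],\tag{1}$$

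to within a constant per processor. Here the $g_v$ are independent standard Gaussians, and both $V$ and the constant depend only on the noise level. Apart from its sign, (1) is the mean ground state energy of a random field Ising model.

The second result, Theorems 7 and 8, concerns networks on a grid with a bounded number of units per site. Let $a$ be the number of sites per visible unit and $w$ the radius of the receptive fields. The table shows the least cost at which the stable states can have rate within $\Delta$ of capacity and bit error at most $\Delta$.

| Medium | Least cost as $\Delta\to0$ |
|---|---|
| Line, $a=1$ | $w=\Delta^{-1+o(1)}$ |
| Plane, any $a$ and $w$ | $aw^2=\Theta\big((\log 1/\Delta)^{3/2}\big)$ |
| Dimension $d\ge3$, $a=1$ | $w^d=\Theta(\log 1/\Delta)$ |

A planar network therefore needs larger receptive fields than a three-dimensional one, by a factor of order $\sqrt{\log 1/\Delta}$, or it must pay the difference in area.

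Both results count every stable state as a memory. Theorem 9 gives a lower bound without this assumption. For an arbitrary pattern set with the same rate and error, recall on a planar mesh with one pattern bit per site and a fixed message schedule requires $\Omega((\log1/\Delta)^{3/4})$ bit transmissions per site.

### 1.2. Earlier Work

Without geometric constraints, parity check matrices of codes within $\Delta$ of capacity need density of order at least $\log 1/\Delta$ [Gal63, SaU03]. Bravyi, Poulin and Terhal [BPT10] bound the rate of a locally defined planar code in terms of its minimum distance.

The closest physical bounds are those for coding circuits, due to El Gamal, Greene and Pang [EGP84], Grover [Gro15], and Blake and Kschischang [BlK15]. Their method cuts a circuit into pieces and considers the event that noise wipes out a whole piece. At block error probability $\Delta$, Grover obtains a communication cost of order at least $\sqrt{\log 1/\Delta}$ per bit. In the present model the method gives $aw^2=\Omega(\log 1/\Delta)$. No argument that ignores the gap to capacity can give more, because at a fixed lower rate independent blocks of $O(\log 1/\Delta)$ bits suffice [Gal68]. We use this method for $d\ge3$, where it turns out to be tight.

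For one processor, (1) reflects the normal approximation of Strassen [Str62, PPV10]. The constraint imposed by one cut of a graph is the familiar cut-set bound [For01]. Our lower bound treats all cuts at once, using pointwise information inequalities in the style of [VeH94]. The matching construction is a random linear code on a graph. Its analysis by a sum over vertex sets resembles that of random tensor networks [HNQ16].

The comparison of a region's fluctuation with its boundary is due to Imry and Ma [ImM75]. The planar exponent $3/4$ originates in the matching theorem of Leighton and Shor [LeS89] and its treatment by Talagrand [Tal14]. We quote it in the form given by Ding and Wirth [DiW23]. To our knowledge, formula (1) and the planar cost law are new.

## 2. NETWORK MODEL

Logarithms are to base 2, and $h_2$ is the binary entropy function. Fix a noise level $0<\epsilon<1/2$ and put

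$$h=h_2(\epsilon),\qquad C=1-h,\qquad \theta=\log\frac{1-\epsilon}{\epsilon},\qquad V=\theta^2\epsilon(1-\epsilon).$$

Thus $C$ and $V$ are the capacity and dispersion of the binary symmetric channel.

**Definition 1:** A *network* is a finite set of binary units. Each unit reads a set of units, possibly including itself, and takes as its next state an arbitrary Boolean function of them. There are $N\ge1$ *visible* units, and the others are *hidden*. A state is *stable* if no unit would change. □

**Definition 2:** The set $\mathcal M\subseteq\{0,1\}^N$ of *memories* consists of the visible parts of all stable states. It is assumed nonempty. The *rate* is $R=N^{-1}\log|\mathcal M|$. □

**Definition 3:** Let $X$ be uniform on $\mathcal M$. The *cue* is $Y=X\oplus Z$, where the bits of $Z$ are independent of each other and of $X$, and equal 1 with probability $\epsilon$. For $0<\Delta\le1/2$, the network is *$\Delta$-efficient* if $R\ge C-\Delta$ and some estimate $\hat X(Y)$ has an expected fraction of wrong bits at most $\Delta$. It is also *self-recalling* if synchronous updating, started from $Y$ with all hidden units at 0, reaches a stable state whose visible part is such an estimate. □

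The lower bounds allow any estimate, however it is computed.

**Definition 4:** The *information loss* is

$$\lambda=D+H(X\mid Y),\qquad\text{where}\quad D=NC-I(X;Y)=N-H(Y).$$

□

Both terms are nonnegative. Since $I(X;Y)=NR-H(X\mid Y)$,

$$D=N(C-R)+H(X\mid Y).\tag{2}$$

For a $\Delta$-efficient network, $H(X\mid Y)\le H(X\oplus\hat X)\le Nh_2(\Delta)$. Using $\Delta\le h_2(\Delta)\le2\sqrt\Delta$, we obtain

$$\lambda\le D+H(X\oplus\hat X)\le 3Nh_2(\Delta)\le 6N\sqrt\Delta.\tag{3}$$

Two kinds of physical constraint will be considered. The terms for the first come from [Ham88].

**Definition 5:** A *p-graph* is a finite graph whose $P$ vertices are *physical nodes* (PNs). It has nonnegative integers $k_v$ on its vertices and $m_e$ on its edges. A network *fits* the p-graph if its units can be assigned to PNs so that:

- PN $v$ holds $k_v$ visible units and any number of hidden units;
- each unit reads only units at its own PN or adjacent PNs; and
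- for each edge $e$, at most $m_e$ units at its two ends are read from the opposite end. □

**Definition 6:** An *$(a,w)$ grid network* in dimension $d$, with $a$ and $w$ positive integers, occupies a cube of at most $aN$ sites of $\mathbb Z^d$. Each site holds at most $\nu$ units, at most one of which is visible. Each unit reads only units within $\ell^\infty$ distance $w$. □

The number $\nu$ is a constant of the technology. For $d=2$ and $w=1$ this is a grid model of VLSI, in which a wire is a chain of copying units and $a$ is the area per pattern bit. For $d=2$ and $a=1$ it is a sheet of neurons with square receptive fields.

The letter $c$, with or without marks, denotes positive constants depending only on $\epsilon$, $d$ and $\nu$. Unnumbered constants may change from line to line.

## 3. COMMUNICATION ANALYSIS

Suppose the units are divided into $P$ groups, and group $v$ has $k_v$ visible units. For a set $A$ of groups, let $k(A)=\sum_{v\in A}k_v$, and let $X_A,Y_A,Z_A$ be the corresponding subvectors.

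For a discrete random variable $U$ with mass function $p$, write $\langle U\rangle=-\log p(U)$. Then

$$\langle Z_A\rangle=hk(A)+F(A),\qquad F(A)=\sum_{v\in A}F_v,\qquad F_v=\theta\sum_{i\text{ visible in }v}(Z_i-\epsilon).\tag{4}$$

We call $F(A)$ the *excess noise* in $A$. Its Gaussian counterpart is $\Gamma(A)=\sum_{v\in A}\sqrt{Vk_v}\,g_v$, with the $g_v$ independent of everything else.

**Definition 7:** For a real function $\kappa$ on sets of groups, let

$$\Psi(\kappa)=\mathbb E\max_A\,[\,2\Gamma(A)-\kappa(A)\,].$$

For a p-graph, $\Psi$ denotes this quantity with $\kappa(A)=m(\partial A)$, the total width of the edges leaving $A$. □

Put $\sigma_v=1$ on $A$ and $\sigma_v=-1$ elsewhere. Since the sum of all the Gaussian terms has mean zero, $\Psi$ equals (1).

### 3.1. A Lower Bound on Information Loss

**Lemma 1:** (a) If $\mathbb E\,2^{U(A)}\le1$ for every $A$, then $\mathbb E\max_AU(A)\le P$.

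(b) If the random variables $\phi(A)$ are functions of $X$, then for either sign

$$\Big|\,\mathbb E\max_A[\phi(A)\pm F(A)]-\mathbb E\max_A[\phi(A)+\Gamma(A)]\,\Big|\le\theta P.$$

**Proof:** For (a), Jensen's inequality bounds the expectation by $\log\sum_A\mathbb E\,2^{U(A)}\le P$.

For (b), we use the mean central limit theorem [Gol10]. A sum of independent centered variables $\xi_i$ can be coupled to a centered Gaussian of equal variance with mean absolute difference at most $\sum\mathbb E|\xi_i|^3/\sum\mathbb E\xi_i^2$. The summands of $\pm F_v$ are bounded by $\theta$, so this ratio is at most $\theta$. Couple the groups independently of each other and of $X$. The two maxima then differ by at most the sum of the $P$ coupling errors. □

Say that a unit is *read across* $A$ if it lies in $A$ and is read from outside, or lies outside and is read from $A$.

**Lemma 2:** If at most $\kappa(A)$ units are read across $A$, then

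$$U_0(A)=\langle X_A\rangle+\langle X_{A^c}\rangle-NR-\kappa(A)$$

satisfies $\mathbb E\,2^{U_0(A)}\le1$. In particular, $I(X_A;X_{A^c})\le\kappa(A)$.

**Proof:** Take two stable states that agree on the units read across $A$. Splice the first state on $A$ to the second on $A^c$. Every unit sees what it saw in the state it came from, so the result is stable. Hence $\mathcal M$ is a union of at most $2^{\kappa(A)}$ product sets $S\times S'$, which may overlap.

Let $\alpha(x)$ count the memories that agree with $x$ on $A$, and $\beta(x)$ those that agree with $x$ on $A^c$. On $S\times S'$ we have $\alpha\ge|S'|$ and $\beta\ge|S|$, so the sum of $1/(\alpha\beta)$ over that product is at most 1. Therefore

$$\mathbb E\,2^{U_0(A)}=2^{-\kappa(A)}\sum_{x\in\mathcal M}\frac1{\alpha(x)\beta(x)}\le1.$$

Jensen's inequality gives $\mathbb EU_0(A)\le0$, which is the last assertion. □

**Theorem 3:** Let the units of any network be divided into $P$ groups, with at most $\kappa(A)$ units read across each set $A$ of groups. Then

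$$\lambda\ge\Psi(\kappa)-(3+2\theta)P.$$

**Proof:** Let $G(A)=Ck(A)-\langle X_A\rangle$. This function of $X$ measures the spare redundancy inside $A$. By (4),

$$\langle X_A\rangle+\langle Z_A\rangle=k(A)-G(A)+F(A).\tag{5}$$

We first show that redundancy beyond the excess noise wastes capacity. Put $U_1(A)=\langle Y\rangle-\langle Y_A\rangle-k(A^c)$. Then

$$\mathbb E\,2^{U_1(A)}=2^{-k(A^c)}\sum_yp(y_A)=1.$$

The independent variables $X_A$ and $Z_A$ determine $Y_A$, so $\langle Y_A\rangle\le\langle X_A\rangle+\langle Z_A\rangle$. Thus for every $A$,

$$N-\langle Y\rangle=k(A)-\langle Y_A\rangle-U_1(A)\ge G(A)-F(A)-U_1(A).$$

Maximize over $A$ and take expectations. Lemma 1(a) gives

$$D\ge\mathbb E\max_A[G(A)-F(A)]-P.\tag{6}$$

This step used no property of the distribution of $X$.

We next show that excess noise beyond the available redundancy leaves uncertainty. By the definition of $U_0$,

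$$G(A^c)=N(C-R)-G(A)-\kappa(A)-U_0(A).$$

Also $-F(A^c)=F(A)-\sum_vF_v$, and the last sum has mean zero. Replace $A$ by $A^c$ in (6), and use (2), Lemma 2 and Lemma 1(a). The result is

$$H(X\mid Y)\ge\mathbb E\max_A[F(A)-G(A)-\kappa(A)]-2P.\tag{7}$$

By Lemma 1(b), we may replace $-F$ by $\Gamma$ in (6), and $+F$ by $\Gamma$ in (7), at a cost of $\theta P$ each. Adding the two bounds gives

$$\lambda\ge\mathbb E\Big[\max_A\big(\Gamma(A)+G(A)\big)+\max_A\big(\Gamma(A)-G(A)-\kappa(A)\big)\Big]-(3+2\theta)P.$$

Evaluate both maxima at a set that maximizes $2\Gamma(A)-\kappa(A)$. The unknown function $G$ cancels, and the theorem follows. □

### 3.2. Networks That Meet the Bound

Give each PN $v$ a visible word $x_v\in\mathbb F_2^{k_v}$, and each edge $e$ a hidden *bus word* $s_e\in\mathbb F_2^{m_e}$. The *local vector* of $v$ consists of $x_v$ and the bus words of the edges at $v$. Impose $r_v$ homogeneous linear equations on this vector, with all coefficients independent and uniform. Let $W$ be the space of solutions $(x,s)$ of all the equations.

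A network enforces these equations as follows. The units for $x$ and $s$ keep their states, and each bus word is stored at one end of its edge. Each equation has a hidden *alarm* unit at its PN, which flips whenever the equation is violated. This network fits the p-graph, and its memories are the projection of $W$ onto the visible coordinates.

Let $p$ now be the mass function of $Z$, and define

$$T(z)=\sum_{(x,s)\in W}\frac{p(z\oplus x)}{p(z)}.$$

Classify pairs $(x,s)$ by the set $A$ of PNs whose local vector is nonzero. Such a pair lies in $W$ with probability $2^{-r(A)}$, where $r(A)=\sum_{v\in A}r_v$. Its bus words vanish except on edges with both ends in $A$; let $m[A]$ be the total width of those edges. Its visible word vanishes outside $A$, and the sum of $p(z\oplus x)/p(z)$ over all such words is $1/p(z_A)$. Averaging over the equations and using (4), we get

$$\mathbb E_WT(Z)\le\sum_A2^{\,hk(A)+F(A)+m[A]-r(A)}.\tag{8}$$

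The empty set contributes 1, corresponding to the zero solution.

**Theorem 4:** For every p-graph, the least information loss $\lambda_{\min}$ among the networks that fit it satisfies

$$|\lambda_{\min}-\Psi|\le(3+2\theta)P.$$

**Proof:** The lower bound is Theorem 3. For the upper bound take

$$r_v=\Big\lceil hk_v+\tfrac12\sum_{e\ni v}m_e\Big\rceil.$$

Counting variables and equations gives $\dim W\ge NC-P$. Also $r(A)\ge hk(A)+m[A]+m(\partial A)/2$, so (8) implies

$$\log\mathbb E_WT(Z)\le P+\max_A\,[F(A)-m(\partial A)/2].\tag{9}$$

Let $t$ be the dimension of the kernel of the projection $W\to\mathcal M$, so that $NR=\dim W-t$. By linearity, the posterior probability of the true memory is $2^t/T(Z)$. Hence $H(X\mid Y)=\mathbb E_Z\log T(Z)-t$, and (2) gives

$$\lambda=NC-\dim W-t+2\,\mathbb E_Z\log T(Z)\le P+2\,\mathbb E_Z\log T(Z).$$

Average over $W$, and apply Jensen's inequality, (9) and Lemma 1(b). This yields $\mathbb E_W\lambda\le\Psi+(3+2\theta)P$. Some choice of equations does at least as well as the average. □

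The error term depends on neither the sizes of the PNs nor the widths of the buses. With no buses, $\Psi=\sum_v\sqrt{2Vk_v/\pi}$. As the buses of a connected p-graph become infinitely wide, $\Psi$ decreases to $\sqrt{2VN/\pi}$, the value for a single processor. Theorem 4 describes the whole transition. On a fixed graph with $k$ visible units per PN, it takes place at bus widths of order $\sqrt k$.

## 4. CONNECTIVITY COSTS

In a cube of side $\ell$, the excess noise is of order $\ell^{d/2}$ and the boundary is of order $\ell^{d-1}$. These orders agree when $d=2$. In that case the cost is decided by irregular regions, whose boundaries bend to enclose extra noise.

### 4.1. Noise versus Perimeter

Let $Q_n=\{1,\dots,n\}^d$. For finite $A\subset\mathbb Z^d$, let $|\partial A|$ count the lattice edges leaving $A$, including any that leave $Q_n$. Ratios below are taken to be zero when $A$ is empty.

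We use the following published estimate. For $d=2$ and $n\ge7$,

$$c(\log n)^{3/4}\le\mathbb E\max_{A\subseteq Q_n}\frac{\sum_{v\in A}g_v}{|\partial A|}\le c'(\log n)^{3/4}.\tag{10}$$

For connected sets this is contained in [DiW23, Theorem 1.6, Proposition 2.2 and equation (11)]. It extends to all sets because the numerator and denominator both add over connected components.

Visible units need not be spread evenly, so we need the lower bound for unequal variances.

**Lemma 5:** There is an absolute constant $c_0>0$ with the following property. Let $d=2$ and $n\ge7$, and let the numbers $\omega_v\ge0$ have mean $\bar\omega$ on $Q_n$. If $0\le\gamma\le c_0\bar\omega(\log n)^{3/4}$, then

$$\mathbb E\max_{A\subseteq Q_n}\Big[2\sum_{v\in A}\omega_vg_v-\gamma|\partial A|\Big]\ge\gamma.$$

**Proof:** For finitely supported weights $\omega$ on $\mathbb Z^2$, let $\rho$ be the supremum of $\sum_A\omega_vg_v/|\partial A|$ over all finite $A$, and let $\Phi(\omega)=\mathbb E\rho$. The function $\Phi$ is convex, positively homogeneous and translation invariant. It is even in each weight, and hence nondecreasing in each nonnegative weight.

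Extend the given weights by zero. Average their translates by the $(2n-1)^2$ vectors whose coordinates have absolute value below $n$. The average is at least $\bar\omega/4$ throughout $Q_n$. By (10),

$$\Phi(\omega)\ge\tfrac14\bar\omega\,\Phi(1_{Q_n})\ge c_0\bar\omega(\log n)^{3/4}\ge\gamma.$$

Intersecting a set with $Q_n$ cannot increase its number of runs along any lattice line, so it cannot increase the boundary. Thus $\rho$ is attained by a subset of $Q_n$. Taking either that subset or the empty set shows that the maximum in the lemma is at least $\max(2\rho-\gamma,0)$. Its mean is at least $2\Phi(\omega)-\gamma\ge\gamma$. □

The constructions need a bound in the other direction. Put

$$\psi_1(n)=\sqrt{n\log n},\qquad\psi_2(n)=(\log n)^{3/4},\qquad\psi_d(n)=\sqrt{\log n}\quad(d\ge3).$$

**Lemma 6:** Let $n\ge7$, and let each vertex of $Q_n$ hold $b$ visible units. With probability at least $1-1/n$,

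$$F(A)\le c\sqrt b\,\psi_d(n)\,|\partial A|\qquad\text{for all }A\subseteq Q_n.$$

**Proof:** Let $\xi_v=F_v/(\theta\sqrt b)$. Hoeffding's lemma gives $\mathbb Ee^{t\cdot\xi}\le e^{\|t\|^2/2}$ for every real vector $t$.

For $d=1$, a union bound shows that, with the required probability, every interval sum of $\xi$ is at most $c\sqrt{n\log n}$. Each $A$ is a union of $|\partial A|/2$ intervals.

For $d=2$, we use Talagrand's comparison theorem [Ver18, Theorems 8.5.5 and 8.6.1]. For a vector $\xi$ as above and a finite set $\mathcal T$ containing 0, it gives

$$\max_{t\in\mathcal T}t\cdot\xi\le c\Big(\mathbb E\max_{t\in\mathcal T}t\cdot g+y\max_{t\in\mathcal T}\|t\|\Big)$$

with probability at least $1-2e^{-y^2}$. Apply this to the vectors $1_A/|\partial A|$. They have norm at most $1/4$, since $|\partial A|\ge4\sqrt{|A|}$. Take $y=\sqrt{\ln2n}$ and use (10).

For $d\ge3$, the lattice is transient, so it carries a unit flow $f$ from the origin to infinity with $\sum_ef(e)^2<\infty$ [Lyo83]. Put $J(e)=\sum_v\xi_vf(e-v)$. Then $\sum_{v\in A}\xi_v$ is the total of $J$ over the edges directed out of $A$. The coefficient vector of each $J(e)$ has bounded norm. A union bound over the at most $2dn^d$ edges meeting $Q_n$ gives $|J(e)|\le c\sqrt{\log n}$ on all of them, with the required probability. □

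### 4.2. Necessary Connectivity

**Theorem 7:** For all sufficiently small $\Delta$, every $\Delta$-efficient $(a,w)$ grid network satisfies:

(a) $aw^2\ge c(\log1/\Delta)^{3/2}$, if $d=2$;

(b) $w^d\ge c\log1/\Delta$, if $d\ge3$ and $a=1$;

(c) $w\ge c/(\Delta\log1/\Delta)$, if $d=1$ and $a=1$.

**Proof:** Placing disconnected copies of a network side by side preserves $a$, $w$ and efficiency. We may therefore assume that the side of the grid is divisible by any integer we choose. In each case $\kappa(A)$ will be the exact number of units read across $A$. This function is subadditive over disjoint sets.

(a) Suppose a square is divided into cells of side $\ell\ge w$, and $A$ is a set of cells. A unit read across $A$ lies in a $2w\times(\ell+2w)$ rectangle around one of the $|\partial A|$ cell sides bounding $A$. Hence

$$\kappa(A)\le\mu\ell|\partial A|,\qquad\mu=6\nu w.\tag{11}$$

We first find many squares in which the visible units are not too concentrated. The *density* of a square is its number of visible units per site. Put $p_j=2^j/(2a)$, for those $j\ge0$ with $p_j\le1$. Let $n_j\ge7$ be the least integer such that

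$$c_0\sqrt{Vp_j/2}\,(\log n_j)^{3/4}\ge\mu.$$

Then $n_j\le n_0$ and $\log n_j\le c(w^2/p_j)^{2/3}$. Set

$$\ell_0=w\big\lceil2(3+2\theta)n_0^2+1\big\rceil,\qquad L=\ell_0\prod_jn_j.$$

Summing a geometric series gives

$$\log L\le c(aw^2)^{2/3}.\tag{12}$$

Tile the grid with squares of side $L$. Those of density below $p_0$ hold at most $N/2$ visible units in total. So the number $q$ of remaining squares is at least $N/(2L^2)$.

In each remaining square, perform the following descent, starting at $j=0$. At stage $j$ the current square has density at least $p_j$. Divide it into $n_j^2$ equal cells. If some cell has density at least $2p_j$, make it the current square and go to stage $j+1$. Otherwise stop. The descent must stop, because density never exceeds 1.

At the stopping stage, the cells have integer side $\ell\ge\ell_0$. Their visible counts $k_v$ are all below $2p_j\ell^2$ and have mean at least $p_j\ell^2$. Since $\sqrt{k_v}\ge k_v/\sqrt{2p_j\ell^2}$, the mean of $\sqrt{Vk_v}$ is at least $\ell\sqrt{Vp_j/2}$. Lemma 5 therefore applies with $\gamma=\mu\ell$. Together with (11), it gives

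$$\mathbb E\max_A[2\Gamma(A)-\kappa(A)]\ge\mu\ell\ge\ell_0,$$

where $A$ ranges over sets of cells of this one square.

Now take as groups the cells of all $q$ stopping squares, with one further group for the rest of the network. Then $P\le2qn_0^2$. By subadditivity of $\kappa$, we have $\Psi(\kappa)\ge q\ell_0$. Theorem 3 gives

$$\lambda\ge q\ell_0-2(3+2\theta)qn_0^2\ge q\ge\frac N{2L^2}.$$

By (3), $\Delta\ge1/(144L^4)$. Combining this with (12) proves (a).

(b) This is the erasure argument of [Gro15]. Divide the grid into cubes $B$ of side $\ell=\lceil c'w\rceil$, with $c'$ so large that

$$\kappa(B)\le4d\nu w(\ell+2w)^{d-1}\le C\ell^d/4.$$

For $\Delta\le C/4$, Lemma 2 gives

$$\sum_BH(X_B\mid X_{B^c})\ge H(X)-\sum_B\kappa(B)\ge NC/2.$$

The channel can be realized by replacing each bit with a fair coin, with probability $2\epsilon$. If all bits of $B$ are replaced, the cue tells nothing about $X_B$ beyond what $X_{B^c}$ does. Conditioning reduces entropy, so

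$$Nh_2(\Delta)\ge H(X\mid Y)\ge\sum_BH(X_B\mid Y,X_{B^c})\ge(2\epsilon)^{\ell^d}NC/2.$$

This proves (b).

(c) Take as groups intervals of $\ell=\lceil c'w^2\rceil$ sites. At most $4\nu w$ units are read across each. Choosing the intervals with positive Gaussian term, we find

$$\Psi(\kappa)\ge\frac N\ell\Big(\sqrt{2V\ell/\pi}-4\nu w\Big).$$

For large $c'$, Theorem 3 gives $\lambda\ge Nw/\ell\ge cN/w$. By (3), $w\ge c/h_2(\Delta)$. □

### 4.3. Sufficient Connectivity

**Theorem 8:** Let $\nu$ be at least a suitable constant depending only on $d$, and let $\Delta$ be sufficiently small. There are arbitrarily large $\Delta$-efficient, self-recalling $(a,w)$ grid networks whenever:

(a) $d=2$ and $aw^2\ge c(\log1/\Delta)^{3/2}$;

(b) $d\ge3$, $a=1$ and $w^d\ge c\log1/\Delta$; or

(c) $d=1$, $a=1$ and $w\ge c\Delta^{-1}\log1/\Delta$.

**Proof:** Put $n=\lceil7d/\Delta\rceil$ and $b=aw^d$. In each case the hypothesis lets us assume $b\ge c'\psi_d(n)^2$, with $c'$ as large as needed. In particular, $b\ge c'\log n$. We build one network with $N=bn^d$. Larger ones consist of disconnected copies.

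*The memories.* Use the construction of Section 3.2 on the nearest neighbor graph of $Q_n$, with $k_v=m_e=b$ and

$$r_v=db+\lfloor v_1hb\rfloor-\lfloor(v_1-1)hb\rfloor\le(d+1)b.$$

The floors telescope along each run of $A$ in the first coordinate, and there are at most $|\partial A|/2$ such runs. Therefore

$$r(A)\ge(d+h)b|A|-\tfrac12|\partial A|,\qquad m[A]=db|A|-\tfrac b2|\partial A|.$$

The exponent in (8) is thus at most $F(A)-(b-1)|\partial A|/2$. On the event of Lemma 6 it is at most $-b|\partial A|/4$.

A finite set is determined by its boundary edges, and at most $2dn^d$ edges are available. On the same event, then,

$$\mathbb E_W[T(Z)-1]\le\sum_{j\ge1}\big(2dn^d\,2^{-b/4}\big)^j\le\frac1n.$$

By Markov's inequality and Lemma 6, some choice of equations has $\Pr_Z[T(Z)\ge2]\le2/n$. Fix that choice.

If another memory is at least as close to $Y$ as $X$ is, then $T(Z)\ge2$. So choosing a nearest memory fails with probability at most $2/n\le\Delta$.

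A nonzero solution with $x=0$ would make $T(z)\ge2$ for every $z$. Hence there is none, and $NR=\dim W$. There are at most $(d+h)bn^d$ equations and exactly $db(n^d-n^{d-1})$ bus bits. It follows that $R\ge C-d/n\ge C-\Delta$.

*The layout.* First let $d=2$. Within each PN we use a version of the diagonal placement mentioned in [Ham88]. Give the PN a square of side $aw$, divided into an $a\times a$ array of *patches* of side $w$. This allows $a$ sites per visible unit.

A word of $b=aw^2$ bits is stored in $a$ pieces, with piece $j$ in the diagonal patch $(j,j)$, one bit per site. Each PN stores its visible word and the bus words to its right and upper neighbors. Units of radius $w$ can copy a piece from one patch to an adjacent patch. Chains of such units carry piece $j$ of a bus word along row $j$ or column $j$ to the neighbor's patch $(j,j)$. Further chains spread piece $j$ of each of the PN's at most five words to all patches of column $j$.

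Divide the PN's equations among the $a$ rows of patches, at most $3w^2$ to a row. Each equation has one unit in every patch of its row, always at the same position within the patch. This unit adds the contribution of the pieces in its own patch to the partial sum in the preceding patch. The last sum drives the equation's alarm.

All connections have length at most $w$, and every site holds a bounded number of units. The sums are correct $3a$ steps after the stored words stop changing. When $d\ne2$ we have $a=1$. Each PN is then a single cubic patch, which stores at most $d$ bus words and copies at most $d$ others from its neighbors.

*The recall.* Run a nearest neighbor path through all sites, and use it as the tape of a Turing machine with a fixed finite control. This takes a bounded number of additional units per site. The stored words are writable tracks of the tape, and the final sums are read-only tracks. The end markers and the positions of these bits are built into the update functions. The all-zero hidden state encodes the starting configuration.

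The machine enumerates the words $z\in\{0,1\}^N$ in order of weight. It flips a visible bit whenever it flips the corresponding bit of $z$, so the visible word is $Y\oplus z$. For each $z$ it tries all bus words. In each trial it sweeps the tape once, which lets the sums settle, and then sweeps again to read them. It halts when all the sums are zero. These enumerations need only a bounded number of tracks.

From any cue, the network therefore reaches a stable state whose visible part is a nearest word in the projection of $W$. In particular, every word of that projection is a memory. Conversely, in any stable state the copies and sums are correct, and the alarms force all equations to hold. So there are no other memories. □

### 4.4. Multiplexed Interconnect

A machine may also hold an arbitrary pattern set, and reuse a few wires many times during recall. Its cost is then naturally measured by traffic.

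**Definition 8:** A *mesh recall procedure* has one processor, of unlimited power, at each of the $N$ sites of a square grid. Processor $i$ receives $Y_i$ and finally outputs $\hat X_i$. Adjacent processors exchange one-bit messages on a fixed schedule. Each message and output is a function of that processor's cue bit and the messages it has received. The *traffic* is the total number of messages divided by $N$. □

**Theorem 9:** Let $X$ be uniform on any set of at least $2^{N(C-\Delta)}$ words, with $\Delta$ sufficiently small. A mesh recall procedure whose expected fraction of wrong bits is at most $\Delta$ has traffic at least $c(\log1/\Delta)^{3/4}$.

**Proof:** Divide the sites into $P$ groups. Let $S_A$ be the string of messages crossing the boundary of $A$, and $\kappa(A)$ its length. Put $\Xi=X\oplus\hat X$.

The triple $(Y_A,S_A,\Xi)$ determines $(X_A,Z_A)$. So the probability of any value of the triple is at most the corresponding product $p(x_A)p(z_A)$. Summing over these values shows that

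$$U_2(A)=\langle X_A\rangle+\langle Z_A\rangle-\langle\Xi\rangle-k(A)-\kappa(A)$$

satisfies $\mathbb E\,2^{U_2(A)}\le1$. By (5) and Lemma 1(a),

$$H(\Xi)\ge\mathbb E\max_A[F(A)-G(A)-\kappa(A)]-P.$$

Use this in place of (7) in the proof of Theorem 3. Inequality (3) used only the rate and the bit error, so we obtain

$$6N\sqrt\Delta\ge D+H(\Xi)\ge\Psi(\kappa)-(2+2\theta)P.\tag{13}$$

Let $\tau$ be the larger of 1 and the traffic. Let $n\ge7$ be the least integer with $c_0\sqrt V(\log n)^{3/4}\ge\tau$, and put $\ell=\lceil(2+2\theta)n^2\rceil+1$. By taking copies, assume the side of the grid is a multiple of $n\ell$. Close the grid into a torus with edges that carry no messages.

Take as groups the cells of a tiling by $\ell\times\ell$ squares. A random shift of the tiling cuts each edge with probability $1/\ell$. So for some shift, at most $\tau N/\ell$ messages pass between cells. The cells form a toroidal p-graph with $2N/\ell^2$ edges, whose widths are these message counts. The mean width is at most $\tau\ell$.

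The function $\Psi$ is convex and nonincreasing in the widths. It is invariant under the symmetries of the torus, which act transitively on the edges. Hence $\Psi$ is at least its value when every width equals $\tau\ell$.

Divide this uniform p-graph into $N/(n\ell)^2$ squares of $n\times n$ cells. By Lemma 5, each contributes at least $\tau\ell\ge\ell$ to $\Psi$. Now (13) gives

$$6\sqrt\Delta\ge\frac{\ell-(2+2\theta)n^2}{(n\ell)^2}\ge\frac1{(n\ell)^2}.$$

Thus $\log1/\Delta\le c\log n\le c\tau^{4/3}$. For small $\Delta$ this forces $\tau>1$, so $\tau$ is the traffic. □

Grover's square root bound [Gro15] allows arbitrary placement of inputs and outputs, and any rate. Theorem 9 raises the exponent from $1/2$ to $3/4$ when the pattern is restored in place on a mesh and the rate is within $\Delta$ of capacity.

## 5. SUMMARY AND CONCLUSIONS

When the stable states of a network are its memories, the best performance allowed by a given interconnect can be computed without searching over networks. To within a constant per processor, the least information loss is given by the ground state energy (1). The buses are the couplings, and the fluctuations of the cue noise are the random fields.

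On a planar grid, the cost of approaching capacity is $aw^2=\Theta((\log1/\Delta)^{3/2})$. Area and receptive field size can be exchanged along this entire curve. In three dimensions, fields of volume $\Theta(\log1/\Delta)$ are enough with no extra sites. The mismatch between the two media noted in [Ham88] thus has a counterpart in information theory that no choice of node functions can remove.

These results have limits. The patterns in the constructions are chosen by the designer, the units are reliable, and the constants in the grid bounds are not matched. Recall in Theorem 8 is an exhaustive search within each copy of the basic network, and may take time exponential in a power of $1/\Delta$ even at the least admissible cost. We have not shown that fast recall is possible at the same cost, or that the traffic bound of Theorem 9 can be attained.
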